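\documentclass[journal,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}
\newtheorem{note}{Note}
\newcommand{\code}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\ent}{\mathsf h}
\DeclareMathOperator{\ex}{ex}

\begin{document}
\title{A Phase Transition at the Minimum Distance in the Stopping Redundancy Hierarchy of Gallager Codes of Large Even Row Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ell$-th stopping redundancy $\rho_\ell$ of a binary linear code is the least number of rows in a parity-check matrix with which iterative decoding recovers every correctable pattern of at most $\ell$ erasures. We study it for a random $(J,K)$-regular Gallager code of length $n$ and minimum distance $d$. Here $J\ge3$ is fixed, and $K$ is a fixed even integer, sufficiently large in terms of $J$. For each fixed $\epsilon>0$, with high probability, $\rho_\ell$ is at most polynomial in $n$ for $\ell\le(1-\epsilon)d$, whereas $\rho_\ell=\exp(n^{\gamma+o(1)})$ for $(1+\epsilon)d\le\ell\le c_JK^{1/(2J-4)}d$. The constant $c_J>0$ depends only on $J$, and $\gamma=\ln(K-1)/\ln((J-1)(K-1))$. Thus the hierarchy ceases to be polynomial at the minimum distance, and is stretched exponential on an interval of linear length beyond it. The upper bounds are attained by short sums of the original checks.
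\end{abstract}

\section{Introduction}
\IEEEPARstart{O}{n} the binary erasure channel, a maximum-likelihood (ML) decoder fails when the erased positions contain the support of a nonzero codeword. An iterative decoder fails when they contain a stopping set of the parity-check matrix in use~\cite{di}. Redundant rows narrow the gap between the two decoders, and one would like to know how many rows are needed.

Schwartz and Vardy~\cite{sv} introduced the stopping redundancy, the number of rows needed to remove all stopping sets smaller than the minimum distance $d$. Probabilistic upper bounds on it were given in~\cite{hs07}, and a hierarchy indexed by the size $\ell<d$ of the stopping sets was defined in~\cite{hehn}. Matrices that attain ML performance were studied in~\cite{ht,wa,hs08}.

Yakimenka, Skachek, Bocharova and Kudryashov~\cite{ysbk} connected these problems by continuing the hierarchy $\rho_\ell$ to $\ell\ge d$. They derived upper bounds and evaluated them for, among others, the Gallager ensemble of low-density parity-check (LDPC) codes~\cite{gallager}. Their bounds use uniformly random dual codewords, each of which covers a given correctable set of size $i$ with probability about $i2^{-i}$. Such bounds are exponential in the length $n$ once there are exponentially many correctable stopping sets of linear size.

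Less is known about the true values for LDPC codes. The original checks suffice up to the stopping distance, which is linear in $n$ for column weight at least three~\cite{ovz}. Redundant random matrices were considered in~\cite{wadayama}, and redundant checks for linear-programming decoding in~\cite{ba}. The closest lower bound is due to Zhu~\cite{zhu}. It shows that, in the ensemble of simple regular Tanner graphs, ML performance requires rows of weight $\Omega(\log n)$.

In this work, we ask whether the minimum distance is visible in the hierarchy of a Gallager code: does the growth of $\rho_\ell$ change when $\ell$ passes $d$? We show that it does, for every column weight $J\ge3$ and every sufficiently large even row weight $K$. With high probability,
\[
\rho_\ell=\begin{cases}
n^{O(1)}, & \ell\le(1-\epsilon)d,\\
\exp\big(n^{\gamma+o(1)}\big), & (1+\epsilon)d\le \ell\le c_JK^{1/(2J-4)}d,
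\end{cases}
\]
where
\begin{equation}\label{eq:gamma}
\gamma\triangleq\frac{\ln(K-1)}{\ln\big((J-1)(K-1)\big)}<1 .
\end{equation}
Rows of weight $O(\log n)$ suffice in the first range. In the second range, the least possible maximum row weight is $n^{\gamma+o(1)}$. We know of no earlier subexponential upper bound, or superpolynomial lower bound, in the second range.

The transition has the following cause. A stopping set well below the minimum distance is far from satisfying all the checks, and so a short sum of rows covers it. Just above the minimum distance, there are sets that differ from a codeword in one position. The codeword can be chosen to contain a large ball of the Tanner graph around that position, and then only long sums of rows cover the set.

Several ingredients are borrowed. Guessing a few erased symbols and solving for them afterwards is a known decoding technique~\cite{pf}, and ball growing goes back to~\cite{awerbuch}. The exponent $\gamma$ comes from an $\ell_q$ estimate in the fundamental cone of~\cite{kv}; related tree vectors and estimates appear in~\cite{kv,gmm}. The second moment of the weight distribution of regular LDPC codes was analyzed in~\cite{rathi}, subject to conditions checked numerically. We need a version with many prescribed positions, and combine it with the small subgraph conditioning method of Robinson and Wormald~\cite{janson,wormald}.

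Section~\ref{sec:prelim} fixes the notation and lists typical properties of the ensemble. The upper bounds are proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Section~\ref{sec:concl} records what remains open. Technical estimates are deferred to the appendices.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
The elements of $[n]\triangleq\{1,\dots,n\}$ are called \emph{positions}. A binary vector is identified with its support, so that $|\bm x|$ is its weight. A vector \emph{satisfies} a row if they meet in an even number of positions, and \emph{violates} it otherwise. The binary entropy function, in nats, is denoted by $\ent$.

Given a matrix $H$ and $A\subseteq[n]$, let $\cN(A)$ be the set of rows that meet $A$, and let $\Gamma(A)$ be the union of these rows. The $i$-fold iterate of $\Gamma$ is $\Gamma^i$. The number of rows that meet $A$ in exactly $i$ positions is $n_i(A)$.

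\subsection{Stopping Redundancy Hierarchy}
A vector \emph{covers} a set $S$ if it meets $S$ in exactly one position. A nonempty set is a \emph{stopping set} of a matrix if no row covers it. As in~\cite[Secs.~I and IV]{ysbk}, a set is \emph{coverable} for a code $\code$ if it contains no nonzero codeword. Equivalently, the corresponding columns of a parity-check matrix are linearly independent.

\begin{define}[\cite{ysbk}]
The \emph{$\ell$-th stopping redundancy} $\rho_\ell(\code)$ is the least number of rows in a parity-check matrix of $\code$ that has no coverable stopping set of size at most $\ell$.
\end{define}

We allow real $\ell$. The stopping redundancy of~\cite{sv} is $\rho_{d-1}(\code)$.

\subsection{Gallager Ensemble}
A matrix $H$ in the ensemble $\mathfrak{Gal}(n,J,K)$ consists of $J$ strips of $n/K$ rows. Each row has $K$ \emph{sockets}. Independently in each strip, the positions are assigned to the $n$ sockets by a uniformly random bijection. (Fixing the first strip, as is customary, only permutes the columns.) From now on, $\code=\ker H$, and a ``row'' is a row of $H$ unless another matrix is named.

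\emph{Throughout the paper, $J\ge3$ is fixed, and $K$ is fixed and sufficiently large in terms of $J$.} The length $n$ tends to infinity, and ``w.h.p.'' means with probability tending to one. Constants may depend on all fixed parameters unless stated otherwise.

Let $W(z)\triangleq\sum_{i\text{ even}}\binom Ki z^i$. For $0<p<1/2$, let $z(p)\in(0,1)$ solve $zW'(z)=KpW(z)$. Gallager's exponent of the average weight distribution is
\[
g(p)\triangleq\frac JK\ln W(z(p))-Jp\ln z(p)-(J-1)\ent(p).
\]
Its smallest positive zero is denoted by $\delta$. The next three lemmas are proved in Appendix~\ref{app:first}.

\begin{lemma}\label{lem:g}
For $0<p\le1/(10JK)$, we have $z(p)^2\le2p/K$ and $(g(p)/p)'\ge1/(3p)$. Moreover, $\delta\sim eK^{-J/(J-2)}$ as $K\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:exp}
There are constants $c_1,C_1>0$, depending only on $J$, and for each fixed $\eta>0$ there is $\beta(\eta)>0$, such that the following holds. Put
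\[
\eta_0\triangleq1/\ln K,\qquad \lambda_0\triangleq c_1K^{-(2J-1)/(2J-4)}.
\]
Then w.h.p., for all $A\subseteq[n]$:
\begin{enumerate}
\item[a)] $|\cN(A)|\ge(J-1-\eta)|A|$ if $|A|\le\beta(\eta)n$;
\item[b)] $|\cN(A)|\ge(J/2+\eta_0)|A|$ if $|A|\le c_1\delta n$;
\item[c)] $|\cN(A)|\ge(J/2-C_1\eta_0)|A|$ if $|A|\le\delta n$;
\item[d)] $|\cN(A)|\ge((J+1)/3+\eta_0)|A|$ if $|A|\le\lambda_0n$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:typ}
Fix $\beta>0$ and $\lambda<\delta$. There are $\sigma,\beta'>0$ such that w.h.p.:
\begin{enumerate}
\item[a)] every vector of weight between $\beta n$ and $\lambda n$ violates more than $\sigma n$ rows;
\item[b)] every dual codeword of weight at most $\beta'n$ is a sum of at most $\beta n$ rows.
\end{enumerate}
\end{lemma}

Part b) is a form of the nondegeneracy property of~\cite{ba}. We record some consequences. Counting incidences between $A$ and the rows gives
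\begin{equation}\label{eq:n12}
n_1(A)\ge2|\cN(A)|-J|A|,\qquad n_2(A)\ge3|\cN(A)|-J|A|-2n_1(A).
\end{equation}
By Lemma~\ref{lem:exp}b), every stopping set of $H$ therefore has more than $c_1\delta n$ positions. Together with Lemma~\ref{lem:typ}a), this yields Gallager's bound $d\ge(\delta-o(1))n$. Also, $\sum_{a\in\cN(A)}(|a\cap A|-1)=J|A|-|\cN(A)|$. Hence Lemma~\ref{lem:exp}a) implies, for every set $T$ of rows,
\begin{equation}\label{eq:sparse}
\sum_{a\in T}|a\cap A|\le|T|+(1+\eta)|A|\qquad\text{if }|A|\le\beta(\eta)n .
\end{equation}

\section{Upper Bounds on the Hierarchy}\label{sec:upper}
In this section, $K$ may have either parity. We assume that $n$ is large and that $H$ has the properties in Lemmas~\ref{lem:exp} and~\ref{lem:typ} for the finitely many parameter values used. The arguments are then deterministic.

\subsection{Covering a Set by a Short Sum of Rows}
Let $S$ be coverable, and let $Z\subseteq S$ be a set of ``guessed'' positions. For $v\in S\setminus Z$, let $f_Z(v)$ be the least number of rows whose sum meets $S\setminus Z$ exactly in $\{v\}$. This is finite, since the columns in $S$ are independent. Put $f_Z(v)=0$ for all other positions. Enlarging $Z$ cannot increase $f_Z$. For every row $a$ and every $v\in a$,
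\begin{equation}\label{eq:cost}
f_Z(v)\le1+\sum_{u\in a\setminus\{v\}}f_Z(u),
\end{equation}
because the other positions of $a$ in $S\setminus Z$ can be cancelled one by one.

We show that a bounded number of guesses makes $f_Z$ small almost everywhere. The guesses are supplied by the following lemma.

\begin{lemma}\label{lem:ball}
There are constants $\beta_0,D_0>0$ with the following property. Let $U\subseteq[n]$ be nonempty, and take at least $(1+\eta_0)|U|$ rows that each meet $U$ in exactly two positions. Regard them as the edges of a multigraph on $U$. Then some ball of radius $D_0\ln n$ in this multigraph has more than $\beta_0n$ vertices.
\end{lemma}
\begin{IEEEproof}
Put $\eta=\eta_0/3$, $\beta_0=\beta(\eta)$ and $D_0=1/\ln(1+\eta/J)$, and suppose that there is no such ball. Grow a ball $A$ around any vertex until the next sphere has fewer than $(\eta/J)|A|$ vertices. This happens at radius at most $D_0\ln n$, so $|A|\le\beta_0n$. By~\eqref{eq:sparse}, $A$ spans at most $(1+\eta)|A|$ edges. At most $\eta|A|$ edges leave $A$, since the degrees are at most $J$. Delete $A$ and repeat in the remaining graph. In total we count at most $(1+2\eta)|U|$ edges, a contradiction.
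\end{IEEEproof}

\begin{lemma}\label{lem:guess}
For every $\beta>0$ there is a constant $G$ such that the following holds for every coverable set $S$.
\begin{enumerate}
\item[a)] If $|S|\le\lambda_0n$, there are $Z\subseteq S$ and $U\subseteq S\setminus Z$ such that $|Z|\le G$, $|U|\le\beta n$, and $f_Z\le(\ln n)^G$ outside $U$.
\item[b)] If $S$ is a stopping set of $H$ and $|S|\le\delta n$, the bound $(\ln n)^G$ can be replaced by $G\ln n$. In addition, every element of $Z$ lies in a set $A\subseteq S\setminus U$ of size greater than $\beta_0n$ that is connected by rows $a$ with $|a\cap A|=|a\cap S|=2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
a) We maintain $Z$, $U$ and a number $b\ge1$ such that $f_Z\le b$ outside $U$. Initially $Z=\emptyset$, $U=S$ and $b=1$. While $|U|>\beta n$, we perform one of two operations.

\emph{Case 1:} $n_1(U)\ge\eta_0|U|$. Remove from $U$ all positions that are the only element of $U$ in some row. There are at least $\eta_0|U|/J$ of them. By~\eqref{eq:cost}, we may replace $b$ by $Kb$.

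\emph{Case 2:} $n_1(U)<\eta_0|U|$. By~\eqref{eq:n12} and Lemma~\ref{lem:exp}d), $n_2(U)\ge(1+\eta_0)|U|$. Take the ball given by Lemma~\ref{lem:ball}, add its center to $Z$, and remove the ball from $U$. Now $f_Z$ vanishes at the center, and by~\eqref{eq:cost} it grows by at most $Kb$ along each edge. So we may replace $b$ by $KbD_0\ln n$.

Each operation removes at least $\min\{\eta_0\beta/J,\beta_0\}n$ positions. The number of operations is therefore bounded, which proves a).

b) As $n_1(S)=0$, Lemma~\ref{lem:exp}c) shows that at most
\[
J|S|-2|\cN(S)|\le2C_1\eta_0\delta n
\]
rows meet $S$ in three or more positions. In Case 2 we have $|U|>c_1\delta n$, by~\eqref{eq:n12} and Lemma~\ref{lem:exp}b). Using~\eqref{eq:n12} and Lemma~\ref{lem:exp}c) for $U$, we find at least
\[
\big(J/2-(3C_1+2+2C_1/c_1)\eta_0\big)|U|\ge(1+\eta_0)|U|
\]
rows with $|a\cap U|=|a\cap S|=2$. The last inequality holds because $J\ge3$ and $K$ is large. Apply Lemma~\ref{lem:ball} to these rows only. Then $f_Z$ grows by at most one along each edge, so Case 2 replaces $b$ by $\max\{b,D_0\ln n\}$. Thus $b=O(\ln n)$ at the end. The removed balls are the required sets $A$.
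\end{IEEEproof}

The next lemma eliminates the guesses.

\begin{lemma}\label{lem:elim}
Let $S$ be coverable, $Z\subseteq S$, $U\subseteq S\setminus Z$ and $U\ne S$. Suppose that $f_Z\le b$ outside $U$. Then at least one of the following holds:
\begin{enumerate}
\item[i)] $S$ is covered by a sum of at most $(|Z|+1)(Kb+1)$ rows;
\item[ii)] some vector $\bm x\subseteq S\setminus U$ meets $Z$ and satisfies all rows disjoint from $U$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $v\in S\setminus(Z\cup U)$, fix a sum $\bm h_v$ of at most $b$ rows that meets $S\setminus Z$ exactly in $\{v\}$. If $Z=\emptyset$, any $\bm h_v$ gives i). Otherwise, for each row $a$ disjoint from $U$, put
\[
\tilde a=a+\sum_{v\in(a\cap S)\setminus Z}\bm h_v .
\]
This vector meets $S$ only inside $Z$. If the restrictions of the vectors $\tilde a$ to $Z$ span $\mathbb F_2^Z$, then a sum of at most $|Z|$ of them covers $S$, and i) holds.

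If they do not, choose a nonzero $\bm x\in\mathbb F_2^Z$ orthogonal to all these restrictions. Extend it to $S\setminus U$ by choosing each $x_v$ so that $\bm x$ is orthogonal to $\bm h_v$, and by zero elsewhere. Then $\bm x$ is orthogonal to every $\bm h_v$ and every $\tilde a$. Hence it is orthogonal to every row disjoint from $U$.
\end{IEEEproof}

\subsection{Below the Minimum Distance}
\begin{thm}\label{thm:poly}
Fix $\lambda<\delta$. Then w.h.p. $\rho_{\lambda n}(\code)\le n^{O(1)}$, and this is attained with rows of weight $O(\ln n)$.
\end{thm}
\begin{IEEEproof}
Take $\sigma$ from Lemma~\ref{lem:typ}a) for the weights between $\beta_0n$ and $\lambda n$, and put $\beta=\min\{\sigma/J,c_1\delta\}$. Let $S$ be a coverable stopping set of $H$ with $|S|\le\lambda n$. Take $Z$ and $U$ from Lemma~\ref{lem:guess}b). Since $|S|>c_1\delta n$, we have $U\ne S$, and Lemma~\ref{lem:elim} applies.

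Suppose that alternative ii) holds. The vector $\bm x$ contains an element of $Z$. The rows that connect the corresponding set $A$ are disjoint from $U$, so $\bm x$ satisfies them and contains all of $A$. Thus $\beta_0n<|\bm x|\le\lambda n$. But $\bm x$ violates at most $J|U|\le\sigma n$ rows, contrary to Lemma~\ref{lem:typ}a).

Hence $S$ is covered by the sum of a set $T$ of at most $t=O(\ln n)$ rows, with $t$ independent of $S$. Call two rows adjacent if they intersect. The sums of different connected components of $T$ have disjoint supports, so one of them covers $S$.

Form the matrix consisting of the sums of all connected sets of at most $t$ rows. It includes the rows of $H$, and it covers every nonempty coverable set of size at most $\lambda n$. Each connected set is traversed by a walk of length at most $2t$, and each row is adjacent to fewer than $JK$ others. So the matrix has at most $n(JK)^{2t}=n^{O(1)}$ rows.
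\end{IEEEproof}

\subsection{Beyond the Minimum Distance}
Beyond $\delta n$, alternative ii) can occur, and $f_Z$ must also be bounded on $U$. The key observation is that $1+f_Z$ lies in the fundamental cone of $H$.

\begin{thm}\label{thm:upper}
Fix $\epsilon>0$. Then w.h.p. $\rho_{\lambda_0n}(\code)\le\exp(n^{\gamma+\epsilon})$, and this is attained with rows of weight at most $n^{\gamma+\epsilon}$.
\end{thm}
\begin{IEEEproof}
Choose $q>1$ with $\gamma<1/q<\gamma+\epsilon$. By~\eqref{eq:gamma}, $(J-1)(K-1)^{1-q}>1$. Hence, for a small enough $\eta>0$,
\[
\chi\triangleq\big(1+(K-1)^{1-q}\big)(J-1-\eta)>J .
\]
Let $S$ be a nonempty coverable set with $|S|\le\lambda_0n$. Take $Z$ and $U$ from Lemma~\ref{lem:guess}a) with $\beta=\beta(\eta)$. Put $F=1+f_Z$ and $\Sigma=\sum_{v\in[n]}F(v)^q$.

By~\eqref{eq:cost}, $F(v)\le\sum_{u\in a\setminus\{v\}}F(u)$ for every row $a$ and every $v\in a$. Apply this at a position where $F$ is largest in $a$. H\"older's inequality gives
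\[
\sum_{u\in a}F(u)^q\ge\big(1+(K-1)^{1-q}\big)\max_{u\in a}F(u)^q .
\]
Let $U_x=\{v:F(v)^q>x\}$ and $x_0=(1+(\ln n)^G)^q$. For $x\ge x_0$ we have $U_x\subseteq U$. Therefore Lemma~\ref{lem:exp}a) gives
\[
\sum_a\max_{u\in a}F(u)^q=\int_0^\infty|\cN(U_x)|\,dx\ge(J-1-\eta)\int_{x_0}^\infty|U_x|\,dx\ge(J-1-\eta)(\Sigma-nx_0).
\]
Every position lies in $J$ rows, so the last two displays yield $J\Sigma\ge\chi(\Sigma-nx_0)$. As $\chi>J$, it follows that $\Sigma=O(nx_0)$, and
\[
\max_v f_Z(v)=O\big(n^{1/q}(\ln n)^G\big).
\]

Now apply Lemma~\ref{lem:elim} with the empty set in place of $U$. Alternative ii) would give a nonzero codeword inside $S$. Hence $S$ is covered by a sum of at most $t=O(n^{1/q}(\ln n)^G)$ rows. There are at most $n^t$ such sums, each of weight at most $Kt$.
\end{IEEEproof}

\section{Lower Bound Beyond the Minimum Distance}\label{sec:lower}
In this section, $K$ is even. Put $\Delta=(J-1)(K-1)$, let $i_0$ be the largest integer with $\Delta^{i_0}\le n/\ln n$, and define the ball
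\[
B\triangleq\Gamma^{i_0}(\{1\}).
\]
Then $|B|\le1+J(K-1)\sum_{i<i_0}\Delta^i\le2n/\ln n$. The sets that are hard to cover will be $\bm c\setminus\{1\}$, where $\bm c$ is a codeword of weight below $2d$ that contains $B$.

\subsection{Dual Codewords That Almost Avoid the Ball}
\begin{lemma}\label{lem:heavy}
Fix $\epsilon>0$. W.h.p., every dual codeword $\bm h$ with $1\in\bm h$ and $|\bm h\cap B|\le2$ has weight at least $n^{\gamma-\epsilon}$.
\end{lemma}
\begin{IEEEproof}
Let $\eta>0$ be small, and put $\chi=(K-1)(1-\eta)/(1+\eta)\ge5$. Suppose that $|\bm h|<n^{\gamma-\epsilon}$. By Lemma~\ref{lem:typ}b), $\bm h$ is the sum of a set $T$ of rows with $K|T|\le\beta(\eta)n$.

Let $T_i$ consist of the rows of $T$ that meet $\Gamma^{i-1}(\{1\})$, and let $V_i$ be their union. Then $T_1\ne\emptyset$. By~\eqref{eq:sparse},
\[
(K-1)|T_i|\le(1+\eta)|V_i| .
\]
For $i\le i_0$ we have $V_i\subseteq B$, so all but at most two positions of $V_i$ lie outside $\bm h$. Each such position lies in at least two rows of $T$, and these rows belong to $T_{i+1}$. By~\eqref{eq:sparse} again,
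\[
2|V_i|-2\le|T_{i+1}|+(1+\eta)|V_i| .
\]
Hence $|T_{i+1}|\ge\chi|T_i|-2$, which implies $|T_{i+1}|-\frac12\ge\chi(|T_i|-\frac12)$. Thus
\[
|T|\ge\chi^{i_0}/2=n^{\ln\chi/\ln\Delta-o(1)} .
\]
Finally, the union $V$ of all rows in $T$ has at least $(K-1)|T|/(1+\eta)$ positions. At least $2|V|-K|T|\ge|T|$ of them lie in exactly one row of $T$, so $|\bm h|\ge|T|$. For small $\eta$, this contradicts $|\bm h|<n^{\gamma-\epsilon}$.
\end{IEEEproof}

\subsection{Light Codewords Through a Prescribed Set}
We use small subgraph conditioning in the following form, where $(x)_j$ denotes the falling factorial.

\begin{lemma}[{\cite{janson}, \cite[Thm.~4.1]{wormald}}]\label{lem:ssc}
Let $\alpha_i>0$ and $\theta_i>-1$, $i\ge2$, satisfy $\sum_i\alpha_i\theta_i^2<\infty$. For each $n$, let $X_2,X_3,\dots$ be nonnegative integer random variables, and let $Y\ge0$ have positive mean. Suppose that, as $n\to\infty$:
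\begin{enumerate}
\item[i)] any finitely many $X_i$ converge jointly to independent Poisson variables with means $\alpha_i$;
\item[ii)] $\E[Y\prod_i(X_i)_{j_i}]/\E Y\to\prod_i(\alpha_i(1+\theta_i))^{j_i}$ for every finitely supported sequence $(j_i)$;
\item[iii)] $\E Y^2/(\E Y)^2\le\exp(\sum_i\alpha_i\theta_i^2)+o(1)$.
\end{enumerate}
Then $Y>0$ w.h.p.
\end{lemma}

Fix $\omega\in(\delta,2\delta)$, and put $z=z(\omega)$ and $\bar\omega=\omega(1-\omega)$. Let $\bm b,\bm b'\in\{0,1\}^K$ be independent random vectors of even weight, each with law $z^{|\bm b|}/W(z)$. Every coordinate has mean $\omega$. Let $\theta$ be the correlation coefficient of two distinct coordinates of $\bm b$, and put $\kappa=(K-1)\theta^2$. Write $\bm X=(|\bm b|,|\bm b'|,|\bm b\cap\bm b'|)$. For $0\le\tau\le\omega$, define
\[
I(\tau)\triangleq\sup_{\bm\zeta\in\mathbb R^3}\Big\{\bm\zeta\cdot(\omega,\omega,\tau)-\frac1K\ln\E e^{\bm\zeta\cdot\bm X}\Big\}.
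\]
Let $D(\tau)$ be the mutual information between two bits of mean $\omega$ that are both one with probability $\tau$. The following lemma is proved in Appendix~\ref{app:overlap}.

\begin{lemma}\label{lem:overlap}
We have $|\theta|\le5/K$, and hence $(J-1)\kappa<1$. Moreover, $JI(\tau)>(J-1)D(\tau)$ for all $\tau\in[0,\omega]\setminus\{\omega^2\}$.
\end{lemma}

\begin{lemma}\label{lem:plant}
Let $R\subseteq[n]$ be a set that does not depend on $H$, with $|R|\le2n/\ln n$. With probability $1-o(1)$, uniformly in $R$, some codeword of weight $(\omega+o(1))n$ contains $B\cup R$.
\end{lemma}
\begin{IEEEproof}
We first enclose $B\cup R$ in a set surrounded by trees. The trees are used to dilute the prescribed ones until every unexposed socket has the same mean $\omega$. This makes the second moment insensitive to the prescribed set, and Lemma~\ref{lem:ssc} can then be applied.

\emph{Step 1: exposing a neighborhood.} Fix $L$ with $(K-1)^{-L}\le\omega$. Define $\ex(A)=(J-1)|A|-|\cN(A)|$, so that $\ex(A)\ge-|A|$. Adding to $A$ a position that lies in $i$ rows of $\cN(A)$ changes $\ex(A)$ by $i-1$.

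Call $\Gamma^i(A)\setminus\Gamma^{i-1}(A)$ the $i$-th \emph{layer}. List $A$ and then the layers $1,\dots,L+1$, each in increasing order. Every position in these layers lies in a row that contains an earlier position. Call $A$ \emph{closed} if there is always exactly one such row.

If $A$ is not closed, let $v$ be the first position in these layers with two such rows. In each of the two rows choose an earlier position and a shortest chain of positions joining it to $A$, by any fixed rule. Add these chains to $A$, working outwards, and then add $v$. This adds at most $2L+3$ positions and increases $\ex(A)$ by at least one.

Start from $A=B\cup R$, of size $a_0$, and repeat. After $2a_0$ steps we would have $\ex(A)\ge a_0$ and $|A|\le(4L+7)a_0$. This contradicts Lemma~\ref{lem:exp}a) with $\eta=1/(4L+8)$. So w.h.p. the process stops earlier, at a closed set $A$. Put $V=\Gamma^{L+1}(A)$; then $|V|=O(n/\ln n)$.

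Every row that meets $\Gamma^L(A)$ lies inside $V$. Hence the whole run is determined by the sockets assigned to the positions of $V$. We condition on $V$ and on these sockets. The other $N=n-|V|$ positions are then assigned uniformly to the \emph{free} sockets, independently in each strip. It suffices to prove that the codeword exists w.h.p. along an arbitrary sequence of such outcomes.

\emph{Step 2: a random pattern on the free sockets.} Since $A$ is closed, a position in layer $i\le L+1$ has one row that meets $\Gamma^{i-1}(A)$. Its other $J-1$ rows, the \emph{child rows}, contain no other position of $\Gamma^i(A)$. Thus the positions of layer $1$ are the roots of disjoint complete trees of bounded size. Call the child rows of layer $L+1$ \emph{terminal}; each has $K-1$ free sockets. Call the rows disjoint from $V$ \emph{ordinary}. All other rows lie inside $V$.

Define a random vector $\bm y\subseteq V$ as follows. Include all of $\Gamma(A)$. Then, for $i=1,\dots,L$, in each child row of each included position of layer $i$, include one of the other $K-1$ positions, uniformly and independently. As $K$ is even, $\bm y$ satisfies all rows inside $V$. The weight $|\bm y|$ is not random. Each position of layer $L+1$ is included with probability $p_0=(K-1)^{-L}$.

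Next, put values on the free sockets. If the position of a terminal row is in $\bm y$, put a single one on a uniformly random free socket of that row. Otherwise, with probability
\[
\frac{(K-1)\omega-p_0}{2(1-p_0)}\in[0,1],
\]
put ones on a uniformly random pair of its free sockets. The other free sockets of the row get zero. Fill the ordinary rows with independent copies of $\bm b$.

Now all rows have even weight, and every free socket has mean exactly $\omega$. Let $\bm\xi_j\in\{0,1\}^N$ be the pattern on the free sockets of strip $j$, and let $\mu$ be the law of $\bm\xi=(\bm\xi_1,\dots,\bm\xi_J)$. Each $|\bm\xi_j|$ has the parity of $|\bm y|$. Choose an integer $w$ of this parity with $|w-\omega N|\le1$.

A vector $\bm u\subseteq[n]\setminus V$ induces a pattern $\bm\xi(\bm u)$ through the random assignments. Put
\[
Y=\sum_{|\bm u|=w}\mu(\bm\xi(\bm u)).
\]
If $Y>0$, then $\bm u\cup\bm y$ is a codeword of the required kind for some $\bm u$ and some value of $\bm y$.

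\emph{Step 3: the second moment.} For independent $\bm\xi,\bm\xi'$ with law $\mu$, put
\begin{gather*}
P_1=\mathbb P\{|\bm\xi_j|=w\text{ for all }j\},\qquad
P_2(t)=\mathbb P\{|\bm\xi_j|=|\bm\xi'_j|=w,\ |\bm\xi_j\cap\bm\xi'_j|=t\text{ for all }j\},\\
Q(t)=\binom wt\binom{N-w}{w-t}\Big/\binom Nw .
\end{gather*}
There are $\binom Nw^2Q(t)$ ordered pairs of vectors of weight $w$ with overlap $t$. In each strip, the image of such a pair is uniform among such pairs. Hence $\E Y=\binom Nw^{1-J}P_1$, and
\begin{equation}\label{eq:ratio}
\frac{\E Y^2}{(\E Y)^2}=\sum_{t=0}^wQ(t)^{1-J}\,\frac{P_2(t)}{P_1^2}.
\end{equation}
Write $t=\omega^2N+x\bar\omega\sqrt N$. We consider three ranges.

First, let $x$ be bounded. The vector $\bm X$ takes the values $(0,0,0)$, $(2,0,0)$, $(0,2,0)$ and $(2,2,1)$. They generate the lattice $2\mathbb Z\times2\mathbb Z\times\mathbb Z$, which contains all its values. The variables
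\[
|\bm b|-K\omega,\qquad|\bm b'|-K\omega,\qquad\sum_i(b_i-\omega)(b'_i-\omega)
\]
are obtained from $\bm X$ by an affine map of determinant one. They are centered and uncorrelated, and the third has variance $K\bar\omega^2(1+\kappa)$.

The corresponding sums over the free sockets of terminal rows consist of $o(n)$ independent, bounded, centered terms, one for each tree. They are therefore $o(\sqrt n)$ in probability. Given these sums, the strips are independent, and each has $(1+o(1))N/K$ ordinary rows. The value required of these rows lies in the lattice, by the choice of $w$. The local central limit theorem for lattice vectors, whose error is uniform over the lattice, now gives $P_1=\Theta(N^{-J/2})$ and
\[
\frac{P_2(t)}{P_1^2}\sim\left(\frac{e^{-x^2/(2(1+\kappa))}}{\sqrt{2\pi N\bar\omega^2(1+\kappa)}}\right)^{J}.
\]
By Stirling's formula, $Q(t)\sim e^{-x^2/2}/\sqrt{2\pi N\bar\omega^2}$. Both estimates are uniform for bounded $x$.

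Second, let $|t-\omega^2N|\le\epsilon_0N$, for a small constant $\epsilon_0$. Let $\Sigma$ be the sum of $(\xi-\omega)(\xi'-\omega)$ over all free sockets. On the event defining $P_2(t)$, we have $\Sigma=Jx\bar\omega\sqrt N+O(1)$. Tilt the law of $(\bm\xi,\bm\xi')$ by $e^{s\Sigma}$, where $s=x/(\bar\omega(1+\kappa)\sqrt N)=O(\epsilon_0)$. Taylor's formula for the ordinary rows and Hoeffding's lemma for the trees give
\[
\ln\E e^{s\Sigma}\le\frac{Jx^2}{2(1+\kappa)}+\epsilon_1x^2,\qquad\epsilon_1=O(\epsilon_0)+o(1).
\]
Under the tilted law, the ordinary rows remain independent, and the four values of $\bm X$ listed above have probabilities bounded away from zero. By Fourier inversion, the event has tilted probability $O(N^{-3J/2})$. Consequently,
\[
P_2(t)=O\big(N^{-3J/2}e^{-Jx^2/(2(1+\kappa))+\epsilon_1x^2}\big).
\]
Stirling's formula gives $Q(t)=\Omega(N^{-1/2}e^{-(1/2+O(\epsilon_0))x^2})$. By Lemma~\ref{lem:overlap}, $J/(1+\kappa)>J-1$. So, for small $\epsilon_0$, the terms of~\eqref{eq:ratio} in this range are $O(N^{-1/2}e^{-cx^2})$ for some $c>0$.

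Third, let $t=\tau N+O(1)$, where $\tau\in[0,\omega]$ and $|\tau-\omega^2|\ge\epsilon_0$. Then $Q(t)=e^{-ND(\tau)+o(N)}$. For each fixed $\bm\zeta$, the Chernoff bound gives
\[
P_2(t)\le\exp\Big(-JN\Big[\bm\zeta\cdot(\omega,\omega,\tau)-\frac1K\ln\E e^{\bm\zeta\cdot\bm X}\Big]+o(N)\Big),
\]
since there are only $o(N)$ terminal rows. By Lemma~\ref{lem:overlap} and continuity, every such $\tau$ has a neighborhood on which one choice of $\bm\zeta$ makes the terms of~\eqref{eq:ratio} exponentially small. By compactness, this range contributes $o(1)$.

Combining the three ranges, we obtain
\begin{equation}\label{eq:limit}
\frac{\E Y^2}{(\E Y)^2}\to\frac{(1+\kappa)^{-J/2}}{\sqrt{2\pi}}\int_{-\infty}^\infty e^{-\frac{x^2}2\left(\frac J{1+\kappa}-(J-1)\right)}dx
=(1+\kappa)^{-(J-1)/2}\big(1-(J-1)\kappa\big)^{-1/2}.
\end{equation}

\emph{Step 4: short cycles.} For $i\ge2$, let $X_i$ count the cycles of the Tanner graph that consist of $i$ positions and $i$ ordinary rows. Put
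\[
\alpha_i=\frac{(K-1)^i\big((J-1)^i+(-1)^i(J-1)\big)}{2i},\qquad\theta_i=\theta^i .
\]
Summing two logarithmic series shows that $\exp(\sum_i\alpha_i\theta_i^2)$ equals the limit in~\eqref{eq:limit}. This is condition iii) of Lemma~\ref{lem:ssc}.

For condition ii), weight the law of $H$ by $Y/\E Y$. The weighted law is generated as follows. Choose $\bm u$ uniformly with weight $w$. Choose $\bm\xi$ from $\mu$, conditioned on $|\bm\xi_j|=w$ for all $j$. In strip $j$, choose a uniform assignment that maps $\bm u$ to $\bm\xi_j$.

Let $\pi=(1-\omega,\omega)$, and let $\Pi_{aa'}=\mathbb P\{b_2=a'\mid b_1=a\}$ for $a,a'\in\{0,1\}$. The matrix $\Pi$ has eigenvalues $1$ and $\theta$. In each strip, the number of ordered pairs of distinct sockets in a common ordinary row with values $(a,a')$ is $(1+o(1))(K-1)N\pi_a\Pi_{aa'}$. By Hoeffding's inequality, this fails with superpolynomially small probability, even after conditioning on an event of probability $P_1$.

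Thus two positions with values $a,a'$ share an ordinary row in a given strip with probability $(1+o(1))(K-1)\Pi_{aa'}/(N\pi_{a'})$. Consecutive rows of a cycle lie in different strips, so there are $(J-1)^i+(-1)^i(J-1)$ possible sequences of strips. Sum over these, over the values, and over the $(1+o(1))N\pi_a$ choices for each position of value $a$. Dividing by the $2i$ symmetries of a cycle, we obtain the limiting mean
\[
\alpha_i\operatorname{tr}\Pi^i=\alpha_i(1+\theta^i).
\]
For a fixed tuple of disjoint cycles, the probabilities multiply asymptotically. If distinct cycles intersect, their union has more edges than vertices, and the expected number of such subgraphs of bounded size is $O(1/n)$. This proves ii).

Under the unweighted law, two positions share an ordinary row in a given strip with probability $(1+o(1))(K-1)/N$. The same count gives joint factorial moments tending to $\prod_i\alpha_i^{j_i}$, which proves i). By Lemma~\ref{lem:ssc}, $Y>0$ w.h.p.
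\end{IEEEproof}

\subsection{The Phase Transition}
\begin{thm}\label{thm:lower}
Let $K$ be even, and fix $\lambda>\delta$ and $0<\epsilon<\gamma$. W.h.p., every parity-check matrix of $\code$ without coverable stopping sets of size at most $\lambda n$ has at least $\exp(n^{\gamma-\epsilon})$ rows of weight at least $n^{\gamma-\epsilon}$.
\end{thm}
\begin{IEEEproof}
Fix $\omega$ with $\delta<\omega<\min\{\lambda,2\delta\}$. Let $R$ contain each position independently with probability $1/\ln n$. By Lemma~\ref{lem:plant}, Gallager's bound and Markov's inequality, w.h.p. $H$ has the following property: with probability at least $1/2$ over $R$, there is a codeword $\bm c\supseteq B\cup R$ with $|\bm c|<\min\{\lambda n,2d\}$. Fix such an $H$ that also satisfies Lemma~\ref{lem:heavy} with $\epsilon/2$. Let $H'$ be any matrix as in the statement.

For such a codeword $\bm c$, the set $S=\bm c\setminus\{1\}$ is coverable. Indeed, if it contained a nonzero codeword $\bm c'$, then $\bm c'$ and $\bm c+\bm c'$ would be disjoint nonzero codewords, and $|\bm c|\ge2d$.

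Hence some row $\bm h$ of $H'$ covers $S$. Since $|\bm h\cap\bm c|$ is even, we have $1\in\bm h$ and $|\bm h\cap\bm c|=2$. It follows that $|\bm h\cap R|\le2$ and, by Lemma~\ref{lem:heavy}, that $|\bm h|\ge n^{\gamma-\epsilon/2}$.

By the Chernoff bound, a fixed vector of at least this weight meets $R$ in at most two positions with probability at most $\exp(-n^{\gamma-\epsilon/2}/(8\ln n))$. Some row of $H'$ of at least this weight does so with probability at least $1/2$. Therefore $H'$ has at least $\frac12\exp(n^{\gamma-\epsilon/2}/(8\ln n))$ such rows.
\end{IEEEproof}

\begin{cor}
For every $J\ge3$ there are $K_0$ and $c_J>0$ with the following property. Fix an even $K\ge K_0$ and $0<\epsilon<\gamma$. Let $\code$ be drawn from $\mathfrak{Gal}(n,J,K)$, and let $d$ be its minimum distance. Then w.h.p.:
\begin{enumerate}
\item[i)] $\rho_\ell(\code)\le n^{O(1)}$ for all $\ell\le(1-\epsilon)d$;
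\item[ii)] $\exp(n^{\gamma-\epsilon})\le\rho_\ell(\code)\le\exp(n^{\gamma+\epsilon})$ for all $\ell$ with $(1+\epsilon)d\le\ell\le c_JK^{1/(2J-4)}d$.
\end{enumerate}
\end{cor}
\begin{IEEEproof}
Gallager's bound and Lemma~\ref{lem:plant}, with $\omega$ arbitrarily close to $\delta$, show that $d/n\to\delta$ in probability. By Lemma~\ref{lem:g}, $\lambda_0/\delta\sim(c_1/e)K^{1/(2J-4)}$ as $K\to\infty$. Take $c_J=c_1/3$, and apply Theorems~\ref{thm:poly}--\ref{thm:lower} together with the monotonicity of $\rho_\ell$ in $\ell$.
\end{IEEEproof}

\begin{note}
Under the same assumptions, Theorem~\ref{thm:upper} shows that the ordinary stopping redundancy $\rho_{d-1}(\code)$ is w.h.p. at most $\exp(n^{\gamma+\epsilon})$, although $d$ is linear in $n$.
\end{note}

\section{Conclusions}\label{sec:concl}
For Gallager codes of column weight at least three and sufficiently large even row weight, the minimum distance is the threshold at which the stopping redundancy hierarchy stops being polynomial. On an interval of linear length beyond it, the hierarchy equals $\exp(n^{\gamma+o(1)})$.

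These statements concern typical codes rather than ensemble averages. We have not made $K_0$ explicit, so small cases such as $(J,K)=(3,6)$ are not covered. For odd $K$, only the upper bounds are proved. The order of growth at $\ell=d-1$ itself remains open, as does the point at which the hierarchy becomes exponential.

\appendices
\section{}\label{app:first}
This appendix contains the proofs of the lemmas in Section~\ref{sec:prelim}.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:g}]
Write $z=z(p)$ and $W=W(z)$. Since $KpW=zW'\ge2(W-1)$, we have $W\le1/(1-Kp/2)$. Also $zW'\ge K(K-1)z^2$, so $z^2\le pW/(K-1)\le2p/K$.

The definition of $z(p)$ gives $g'(p)=-J\ln z-(J-1)\ln((1-p)/p)$. Hence
\[
pg'(p)-g(p)=-\frac JK\ln W-(J-1)\ln(1-p)\ge-\frac{Jp}2-\frac p{20}+(J-1)p\ge\frac p3,
\]
which is the second claim.

Finally, let $p=aK^{-J/(J-2)}$, where $a>0$ is fixed and $K\to\infty$. Then $Kz\to0$, so $z^2\sim p/K$ and $\ln W\sim Kp/2$. Thus
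\[
\frac{g(p)}p=\Big(\frac J2-1\Big)(\ln p-1)+\frac J2\ln K+o(1)\to\Big(\frac J2-1\Big)\ln\frac ae .
\]
As $g(p)/p$ is increasing on $(0,1/(10JK)]$, the estimate for $\delta$ follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:exp}]
Let $\nu<J-1$ and $|A|=a\le n/2$. Expose the $Ja$ sockets of $A$ one at a time. Each lands in a row already met with probability at most $2Ka/n$. If $|\cN(A)|<\nu a$, this happens more than $(J-\nu)a$ times. So the expected number of such sets is at most
\[
\binom na2^{Ja}(2Ka/n)^{(J-\nu)a}\le\big[e2^{J+1}K(2Ka/n)^{J-1-\nu}\big]^a .
\]
Suppose that $p\le1/2$ satisfies
\begin{equation}\label{eq:cond}
e2^{J+2}K(2Kp)^{J-1-\nu}\le1 .
\end{equation}
For $a\le pn$, the bound is then at most $2^{-a}$, and it tends to zero for each fixed $a$. Hence its sum over $1\le a\le pn$ tends to zero.

For a), take $p$ small enough. For the other parts, use $K^{\eta_0}=e$ and $2K\delta\le6K^{-2/(J-2)}$. In cases b), c) and d), the quantity $K(2Kp)^{J-1-\nu}$ is at most
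\[
(6c_1)^{J/2-1-\eta_0}e^{2/(J-2)},\qquad 6^{J/2-1+C_1\eta_0}e^{-2C_1/(J-2)},\qquad(2c_1)^{(2J-4)/3-\eta_0}e^{3/(2J-4)},
\]
respectively. So~\eqref{eq:cond} holds if $c_1$ is small and $C_1$ is large in terms of $J$, and $K$ is then large.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:typ}]
a) Let $\sigma<1/2$. In one strip, the number of patterns of weight $pn$ with at most $\sigma n$ odd rows is at most $e^{n\ent(\sigma)}2^{K\sigma n}W(z)^{n/K}z^{-pn}$, where $z=z(p)$. So the expected number of vectors of weight $pn$ that violate at most $\sigma n$ rows is at most
\[
(n+1)^J\exp\big(n[g(p)+J\ent(\sigma)+JK\sigma]\big).
\]
The function $g$ is continuous and negative on $[\beta,\lambda]$, so a small $\sigma$ suffices.

b) Let a set $T$ of rows contain a fraction $t_j$ of strip $j$, and put $\ent^*=\max_j\ent(t_j)$. There are at most $e^{Jn\ent^*/K}$ such sets. Label each position by the vector in $\{0,1\}^J$ that records the strips in which it lies in a row of $T$. The labels have a given empirical distribution, of entropy $\mathsf H$, with probability at most $(n+1)^J\exp(n[\mathsf H-\sum_j\ent(t_j)])$.

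Suppose that the sum of $T$ has weight at most $\beta'n<n/2$. Then the parity of a label has entropy at most $\ent(\beta')$. Any coordinate of the label is determined by the parity and the other coordinates, so $\mathsf H\le\sum_j\ent(t_j)-\ent^*+\ent(\beta')$. For $K\ge2J$, the expected number of such $T$ is therefore at most $n^{O(1)}\exp(n[\ent(\beta')-\ent^*/2])$. Hence w.h.p. all such $T$ have $\ent^*\le3\ent(\beta')$.

For small $\beta'$, every $t_j$ is then within $\min\{\beta,1/(2J)\}$ of $0$ or $1$. Complement $T$ in the strips with $t_j>1/2$. The new set has at most $\beta n$ rows, and its sum has weight at most $n/2$. Each complementation adds the all-one vector to the sum. The complement of the original sum has weight greater than $n/2$, so the two sums are equal.
\end{IEEEproof}

\section{}\label{app:overlap}
This appendix contains the proof of Lemma~\ref{lem:overlap}. By Lemma~\ref{lem:g}, $g(\omega)>0$ and $z^2\le2\omega/K$, and $K\omega\to0$ as $K\to\infty$, uniformly for $\omega\in(\delta,2\delta)$.

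\begin{IEEEproof}[Proof of Lemma~\ref{lem:overlap}]
Let $m_i$ be the probability that $i$ given coordinates of $\bm b$ are all one. Then $m_1=\omega$ and $m_i\le z^i(1+z)^K\le2z^i$. In particular, $|\theta|=|m_2-\omega^2|/\bar\omega\le5/K$. For the main inequality, put $C_2=(16J)^2$.

\emph{Case 1:} $\tau\le C_2K\omega^2$. Write $\tau=\omega^2(1+s)$, where $-1\le s\le C_2K$ and $s\ne0$. Put $\phi(s)=(1+s)\ln(1+s)-s$. Since $2\omega|s|\le1$,
\[
\E(1+s)^{|\bm b\cap\bm b'|}=\sum_i\binom Kis^im_i^2\le1+K\omega^2s+4\sum_{i\ge2}\frac{(2\omega|s|)^i}{i!}\le1+K\omega^2s+16\omega^2s^2 .
\]
Taking $\bm\zeta=(0,0,\ln(1+s))$, or a limit if $s=-1$, gives $I(\tau)\ge\omega^2(\phi(s)-16s^2/K)$. On the other hand, $\phi(u)\le u^2$, so
\[
D(\tau)=\omega^2\phi(s)+2\bar\omega\,\phi\Big(\frac{-\omega s}{1-\omega}\Big)+(1-\omega)^2\phi\Big(\frac{\omega^2s}{(1-\omega)^2}\Big)\le\omega^2\big(\phi(s)+s^2/K\big).
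\]
Hence $JI(\tau)-(J-1)D(\tau)\ge\omega^2(\phi(s)-17Js^2/K)$. The function $\phi(s)/s^2=\int_0^1\frac{1-u}{1+su}\,du$ is decreasing. At $s=C_2K$ it is at least $(\ln(C_2K)-1)/(C_2K)$, which exceeds $17J/K$ for large $K$.

\emph{Case 2:} $\tau=x\omega$ with $C_2K\omega<x\le1$. Put $p_1=p_2=\omega-\tau$, $p_3=\tau$ and $z_i=z(p_i)$. When $x=1$, the terms with $p_i=0$ are understood as limits. Let $\mathsf H$ be the entropy of $(p_1,p_2,p_3,1-\sum_ip_i)$, so that $D(\tau)=2\ent(\omega)-\mathsf H$.

Choose $\bm\zeta$ with $ze^{\zeta_1}=z_1$, $ze^{\zeta_2}=z_2$ and $z^2e^{\zeta_1+\zeta_2+\zeta_3}=z_3$. Then $\E e^{\bm\zeta\cdot\bm X}=W_2/W(z)^2$. Here $W_2$ is the sum of $\prod_iz_i^{|A_i|}$ over the triples of disjoint sets $A_1,A_2,A_3\subseteq[K]$ whose sizes have the same parity. Substitution gives
\begin{equation}\label{eq:F}
(J-1)D(\tau)-JI(\tau)\le\frac JK\ln W_2-J\sum_ip_i\ln z_i-(J-1)\mathsf H-2g(\omega).
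\end{equation}

Drop the disjointness condition in $W_2$. An odd set is an even set with one element added, so $W_2\le(1+K^3z_1z_2z_3)\prod_iW(z_i)$. By Lemma~\ref{lem:g} and the bound $Kp_3\le x^2/C_2$,
\[
JK^2z_1z_2z_3\le3Jp_1\sqrt{Kp_3}\le\tfrac3{16}\,p_1x .
\]
Next, let $\psi(u)=(1-u)\ln(1-u)$. Since $\psi(0)=0$ and $\psi''\le2$ on $[0,1/2]$,
\[
\sum_i\ent(p_i)-\mathsf H=\psi\Big(\sum_ip_i\Big)-\sum_i\psi(p_i)\le2\sum_{i<j}p_ip_j\le4\omega p_1\le\frac{p_1x}{16J}.
\]
As $p_1=\omega(1-x)$, the right-hand side of~\eqref{eq:F} is at most $\sum_ig(p_i)-2g(\omega)+\omega x(1-x)/4$.

Finally, Lemma~\ref{lem:g} gives $g(p_i)/p_i\le g(\omega)/\omega+\frac13\ln(p_i/\omega)$. Therefore
\[
\sum_ig(p_i)\le(2-x)g(\omega)+\frac\omega3\,x\ln x\le(2-x)g(\omega)-\frac\omega3\,x(1-x).
\]
We conclude that $(J-1)D(\tau)-JI(\tau)\le-xg(\omega)<0$.
\end{IEEEproof}

\end{document}
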